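# Sharp Limits on the Effect of Ensemble Size in the Dataset-Level Geometric Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric framework of Wu and Ding, an ensemble is judged by the Euclidean distance between its scores and the true labels. They showed that, averaged over the ensembles of a given size drawn from a pool, this distance never increases with the size, under both majority voting and weighted majority voting. We determine how far the two results can be strengthened. For majority voting, we prove that the average distance is a convex function of the size for every pool. This extends Hlawka's inequality to any three consecutive sizes, and it fails if the error vectors may form even slightly obtuse angles. In a pool of $m$ classifiers, the step from size $k$ to size $k+1$ realizes at least a fraction $1/(m-k)$ of the remaining improvement. If the classifiers perform equally well, it realizes at least a fraction $1-\sqrt{k/(k+1)}$. Examples show that both constants are optimal. For weighted majority voting, no such strengthening is possible: every strictly decreasing sequence inside the trivial range is the exact performance curve of a pool of almost identical classifiers.

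## 1 Introduction

Choosing the number of component classifiers is one of the first decisions in building an ensemble. A common practice is to plot performance against size and stop where the curve levels off (Oshiro et al., 2012). This practice assumes that a small gain will not be followed by a large one.

Wu and Ding (2021) studied ensemble size by representing each classifier's scores on a whole dataset as one point. For majority voting, their Theorem 4 states that the average distance to the ideal point does not increase with the size. For weighted majority voting with optimum weights, their Theorem 8 and Corollary 8.1 state that an extra classifier never hurts. They also argued that the benefit of majority voting fades as the size grows. The supporting calculation, however, assumes that all classifiers are equally good and all pairs are equally dissimilar.

This leaves four questions.

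1. Under majority voting, can a later classifier help more, on average, than an earlier one?
2. What share of the remaining improvement must one more classifier deliver?
3. How does that share change when the classifiers are equally good?
4. Does weighted majority voting obey any law beyond monotonicity?

We answer all four. The results for majority voting rest on a feature of the framework that the monotonicity proof does not use. The ideal point is a vertex of the cube of scores, so two error vectors never form an obtuse angle.

Section 2 reviews earlier work. Section 3 contains the theorems and examples, first for majority voting and then for weighted majority voting. Section 4 interprets them and returns to the questions. Section 5 concludes.

## 2 Related work

Marshall and Proschan (1965) proved that the expectation of a convex function of the mean of $k$ exchangeable variables is nonincreasing in $k$. Mattei and Garreau (2025) developed this into a general account of monotonicity for ensembles. They obtain stronger conclusions for strictly convex losses, a class that does not include norms. Barczy and Páles (2026) studied the corresponding question for quasi-arithmetic means.

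Probst and Boulesteix (2018) analysed random forests under several measures. For the Brier score, which is a squared distance, the expected loss has the form $A+B/k$. That formula gives an upper bound on the expected distance, but it does not determine the distance or its increments. For accuracy, the curve need not even be monotone; Liu (2026) described its possible forms in binary voting.

The closest results concern norms of subset sums. For arbitrary Euclidean vectors $x_1,\dots,x_m$, let $D_k$ be the average norm of the mean of $k$ of them. Hlawka's inequality (Hornich, 1942) is equivalent to $D_1+D_3\ge 2D_2$. Djoković (1963) and Smiley and Smiley (1964) generalized it to

$$
D_k\le \frac{m-k}{m-1}D_1+\frac{k-1}{m-1}D_m .
$$

Thus the curve lies below the chords that start at size 1. For other chords this is false in general. We prove it for all chords when the vectors have nonnegative inner products, which, to our knowledge, is new. Serre (2015) obtained a different Hlawka-type inequality on a cone, for three vectors in Minkowski space.

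Greenbaum, Pták and Strakoš (1996) showed that the GMRES iteration can have any nonincreasing residual curve. Our construction for weighted voting borrows their idea of prescribing the distances from a point to a chain of subspaces. Here the spanning vectors must also be probability scores, and all subsets of a given size must behave alike.

## 3 Size curves in the geometric framework

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $n,\ p,\ m$ | Numbers of instances, classes and classifiers |
| $S^i\in[0,1]^{np}$ | Scores of classifier $i$ |
| $O\in\{0,1\}^{np}$ | Ideal point, formed by the true labels |
| $x_i=S^i-O$ | Error vector of classifier $i$ |
| $x_I$ | Sum of $x_i$ over $i\in I$ |
| $D_k,\ W_k$ | Average distances of majority and weighted voting at size $k$ |
| $G_k$ | Gain $D_k-D_{k+1}$ |

Following Wu and Ding, majority voting over a subset $I$ returns the centroid of its points. The distance of this centroid from $O$ is $\|x_I\|/|I|$. Weighted majority voting uses the least-squares real weights, so its distance is

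$$
W(I)=\operatorname{dist}\big(O,\ \operatorname{span}\{S^i:i\in I\}\big).
$$

**Definition 1 (Size curves).** For $1\le k\le m$,

$$
D_k=\binom mk^{-1}\sum_{|I|=k}\frac{\|x_I\|}{k},
\qquad
W_k=\binom mk^{-1}\sum_{|I|=k}W(I).
$$

We write $D_k(J)$ and $G_k(J)$ for the quantities computed within a sub-pool $J$. For any $l\ge k$, the average of $D_k(J)$ over all $J$ of size $l$ is $D_k$.

**Definition 2 (Acute family).** A family of vectors is *acute* if all its pairwise inner products are nonnegative. Right angles and zero vectors are allowed.

The error vectors of every pool are acute. They are all nonnegative in coordinates where $O$ is 0, and all nonpositive in coordinates where $O$ is 1. This holds for soft and hard voting, and for single-label and multi-label problems.

Conversely, take any vectors in $[0,1]^n$, and use their coordinates as the probabilities given to the wrong class on $n$ binary instances. The resulting error vectors are an isometric copy of the given ones, scaled by $\sqrt2$. We specify several examples in this way and omit the factor $\sqrt2$. Vectors with entries 0 and 1 correspond to hard voting. The standard unit vectors are denoted by $e_1,e_2,\dots$

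**Example 1.** Let $x_1=x_2=e_1$ and $x_3=x_4=e_2$. Then

$$
(D_1,D_2,D_3,D_4)=\Big(1,\ \tfrac{1+\sqrt2}{3},\ \tfrac{\sqrt5}{3},\ \tfrac1{\sqrt2}\Big).
$$

The gains are approximately $0.195$, $0.059$ and $0.038$. Hlawka's inequality accounts for $G_1\ge G_2$. Theorem 1 will account for $G_2\ge G_3$. □

### 3.1 Majority voting

For vectors with $\langle x,z\rangle\ge0$, define $B_x(0)=0$ and

$$
B_x(z)=\|z\|-\frac{\langle z,z+x\rangle}{\|z+x\|}\qquad(z\ne0).
$$

This equals $\|z\|(1-\cos\psi)$, where $\psi$ is the angle through which $z$ turns when $x$ is added. In particular, $B_x(z)\ge0$.

For an acute family indexed by a set $J$ of size $k+1$, the vectors $x_J-x_i$ add up to $kx_J$. Hence

$$
\sum_{i\in J}B_{x_i}(x_J-x_i)=\sum_{i\in J}\|x_J-x_i\|-k\|x_J\|=k(k+1)\,G_k(J). \tag{1}
$$

If $x_J=0$, all the vectors vanish and (1) is trivial. Averaging over $J$ gives

$$
kG_k=\mathbb E\,B_{x_i}(x_I), \tag{2}
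$$

where $I$ is a uniform $k$-subset and $i$ is uniform outside $I$. The following lemma compares the right side at two consecutive sizes.

**Lemma 1.** Let $x,y_1,\dots,y_k$ be an acute family, and let $y=y_1+\dots+y_k$. Then

$$
\sum_{j=1}^k B_x(y-y_j)\ge(k-1)B_x(y).
$$

Proof: The case $y=0$ is trivial. Otherwise, rescale all the vectors so that $\|y\|=1$. Put

$$
R=\|x+y\|,\qquad \alpha=1+\langle x,y\rangle .
$$

Since $R^2-\alpha=\langle x,x+y\rangle\ge0$, we have $R^2\ge\alpha\ge1$. Define the linear function

$$
\Lambda(z)=\Big(1-\frac\alpha R\Big)\langle z,y\rangle-\frac{R^2-\alpha}{R^3}\,\big\langle x,\ z-\langle z,y\rangle y\big\rangle .
$$

It satisfies $\Lambda(y)=1-\alpha/R=B_x(y)$. We claim that

$$
B_x(z)\ge\Lambda(z)\quad\text{whenever }\langle x,z\rangle\ge0\text{ and }\|z\|^2\le\langle z,y\rangle . \tag{3}
$$

Each $z=y-y_j$ meets both conditions, the second because $\langle y-y_j,y_j\rangle\ge0$. These $k$ vectors add up to $(k-1)y$, so summing (3) proves the lemma.

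To prove (3), we may assume $z\ne0$. Let $\lambda=\langle z,y\rangle$, so that $0<\lambda\le\|z\|$. Write

$$
P=z/\lambda=y+t,\qquad t\perp y,\qquad \tau=\langle x,t\rangle ,
$$

and set

$$
A=\langle z+x,P\rangle,\qquad Q=\|x\|^2\|P\|^2-\langle x,P\rangle^2\ge0 .
$$

As $z$ is parallel to $P$, we have $\|z+x\|^2\|P\|^2=A^2+Q$. The angle $\psi$ between $z$ and $z+x$ therefore satisfies

$$
\cos\psi=\frac{A}{\sqrt{A^2+Q}} .
$$

For fixed $Q$, this expression is nondecreasing in $A>0$. The conditions in (3) give

$$
0<A=\frac{\|z\|^2}{\lambda}+\langle x,P\rangle\le1+\langle x,P\rangle=\alpha+\tau .
$$

Also, since $\|x\|^2\|t\|^2\ge\tau^2\ge\tau^2/R^2$,

$$
\begin{aligned}
(\alpha+\tau)^2+Q&=1+2\langle x,P\rangle+\|x\|^2\|P\|^2\\
&=R^2+2\tau+\|x\|^2\|t\|^2\ \ge\ (R+\tau/R)^2 .
\end{aligned}
$$

Because $R^2+\tau\ge\alpha+\tau>0$, it follows that

$$
\cos\psi\le\frac{R(\alpha+\tau)}{R^2+\tau}
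=\frac\alpha R+\frac{R^2-\alpha}{R^3}\Big(\tau-\frac{\tau^2}{R^2+\tau}\Big)
\le\frac\alpha R+\frac{R^2-\alpha}{R^3}\,\tau .
$$

Finally, $B_x(z)=\|z\|(1-\cos\psi)\ge\lambda(1-\cos\psi)\ge\Lambda(z)$. □

**Theorem 1.** For every acute family, and hence for every pool of classifiers,

$$
G_1\ge G_2\ge\dots\ge G_{m-1}\ge0 .
$$

Proof: Nonnegativity follows from (2). Let $2\le k\le m-1$. Choose $(I,i)$ as in (2), and then choose $j$ uniformly in $I$. The pair $(I\setminus\{j\},i)$ has the distribution required by (2) at size $k-1$. Lemma 1 gives

$$
(k-1)G_{k-1}=\mathbb E\,B_{x_i}(x_I-x_j)\ge\frac{k-1}{k}\,\mathbb E\,B_{x_i}(x_I)=(k-1)G_k .\qquad\square
$$

**Corollary 1.1.** For $1\le k<l\le m$, we have the lower bound $D_l\ge D_k-(l-k)G_k$. In particular,

$$
G_k\ge\frac{D_k-D_m}{m-k}. \tag{4}
$$

Proof: The difference $D_k-D_l$ is a sum of $l-k$ gains, none larger than $G_k$. □

Thus a single gain limits the average performance at every larger size. The next theorem shows that nothing more can be said about the ratio of two successive improvements.

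**Theorem 2.** Fix $1\le a<b<l\le m$. Over pools of $m$ classifiers with a nonconstant curve, the ratio

$$
\frac{D_b-D_l}{D_a-D_b}
$$

takes exactly the values in $\big(0,\frac{l-b}{b-a}\big]$. A single hard-voting pool attains the upper endpoint for all $a,b,l$, and gives equality in (4) for all $k$.

Proof: If all error vectors lie on one ray, the curve is constant. Otherwise two of them are linearly independent. Take any $(k+1)$-set $J$ containing both. At least one of the two, say $x_i$, is not parallel to $x_J$, so $B_{x_i}(x_J-x_i)>0$. Thus every gain is positive, and so is the ratio. Theorem 1 gives the upper bound.

For the upper endpoint, let $x_1=e_1$, $x_2=e_2$, and $x_i=0$ for $i>2$. Then

$$
\|x_I\|=\mathbf 1_{1\in I}+\mathbf 1_{2\in I}-(2-\sqrt2)\,\mathbf 1_{\{1,2\}\subseteq I},
$$

and therefore

$$
D_k=\frac2m-(2-\sqrt2)\,\frac{k-1}{m(m-1)} . \tag{5}
$$

This curve is a straight line.

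For the lower endpoint, take $m-b+1$ copies of $e_1$ and $b-1$ copies of $\varepsilon e_2$. A $k$-subset with $h\ge1$ copies of $e_1$ has $\|x_I\|=h+O(\varepsilon^2)$. One with no such copies has $\|x_I\|=k\varepsilon$. Hence

$$
D_k=\frac{m-b+1}{m}+\varepsilon\,\frac{\binom{b-1}{k}}{\binom mk}+O(\varepsilon^2).
$$

The coefficient of $\varepsilon$ is positive at $k=a$ and zero at $k=b$ and $k=l$. The ratio therefore tends to 0 with $\varepsilon$.

Order the second pool so that it begins with $e_1,\varepsilon e_2$, and interpolate linearly between the two pools. The first two vectors remain independent, so the ratio is continuous along this path and takes all intermediate values. □

The classifiers in (5) have very unequal performance. Wu and Ding single out equally good classifiers as the favourable case for majority voting. In that case the guaranteed share no longer depends on the size of the pool.

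**Theorem 3.** Let $1\le k<m$ and $\beta_k=1-\sqrt{k/(k+1)}$. If all classifiers are at the same distance from $O$, then

$$
\beta_k\,(D_k-D_m)\ \le\ G_k\ \le\ \beta_k\,D_k . \tag{6}
$$

The right inequality holds for every pool. For each $k$, neither occurrence of $\beta_k$ can be replaced by a better constant independent of $m$, even for hard voting.

Proof: Put $N=k+1$ and $\mu=\sqrt{N/k}$. Let $J$ be a sub-pool of size $N$, and write $r=\|x_J\|$.

*Right inequality.* Acuteness gives $\|x_J-x_i\|^2\le\langle x_J-x_i,x_J\rangle$. Summing over $i\in J$ yields $\sum_i\|x_J-x_i\|^2\le kr^2$. By the Cauchy–Schwarz inequality,

$$
D_k(J)\le\frac r{\sqrt{kN}}=\mu D_{k+1}(J).
$$

Averaging over $J$ gives $D_{k+1}\ge D_k/\mu$, as required.

*Left inequality.* The case of zero errors is trivial, so rescale to $\|x_i\|=1$. Let $d=r/N=D_{k+1}(J)$. Let $\rho_J\in[0,1]$ be the average inner product of two distinct members of $J$. Then $r^2=N+Nk\rho_J\ge N$.

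The numbers $t_i=\langle x_i,x_J\rangle/r$, for $i\in J$, lie in $[1/r,1]$ and have mean $d$. Moreover,

$$
B_{x_i}(x_J-x_i)=\phi(t_i),\qquad \phi(t)=\sqrt{r^2-2rt+1}-r+t .
$$

The function $\phi$ is concave and $\phi(1)=0$. At the other endpoint,

$$
r\,\phi(1/r)=\frac{1}{1+r/\sqrt{r^2-1}}\ge\frac1{1+\mu}=k(\mu-1).
$$

Bounding $\phi$ below by its chord and using (1), we obtain

$$
G_k(J)\ge(\mu-1)\,\frac{1-d}{r-1}. \tag{7}
$$

Since $\rho_J=(Nd^2-1)/k$, we have

$$
d^2-\rho_J=\frac{(1-d)(1+d)}{k}\ge0,\qquad d+\rho_J=\frac{(r-1)(1+d)}{k}.
$$

Together with $\sqrt{\rho_J}\ge\rho_J$, these identities give

$$
d-\sqrt{\rho_J}=\frac{d^2-\rho_J}{d+\sqrt{\rho_J}}\le\frac{d^2-\rho_J}{d+\rho_J}=\frac{1-d}{r-1}. \tag{8}
$$

Let $\rho$ be the average inner product of two distinct members of the whole pool. Then $\mathbb E\rho_J=\rho$ and $D_m^2=\rho+(1-\rho)/m$. Hence $\mathbb E\sqrt{\rho_J}\le\sqrt\rho\le D_m$. Combining (7) and (8) and averaging over $J$ gives

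$$
G_k\ge(\mu-1)(D_{k+1}-D_m). \tag{9}
$$

Substituting $D_{k+1}=D_k-G_k$ yields the left inequality in (6).

*Optimality.* Take $x_i=e_i$, so that $D_k=1/\sqrt k$. Then $G_k=\beta_kD_k$, while $D_m\to0$ as $m\to\infty$. □

Equivalently, for equally good classifiers, $\sqrt k\,D_k$ never decreases and $\sqrt k\,(D_k-D_m)$ never increases.

Two further examples mark the limits of Theorem 1.

**Example 2 (The right angle is the exact threshold).** Let $x_1,\dots,x_m$ be unit vectors forming a regular simplex centred at the origin. Their inner products equal $-1/(m-1)$, so their angles tend to $90^\circ$ as $m$ grows. Here

$$
D_k=\sqrt{\frac{m-k}{k(m-1)}},\qquad
\frac{G_{m-2}}{G_{m-1}}=\sqrt{\frac{2(m-1)}{m-2}}-1 .
$$

The ratio is below 1 for every $m\ge4$. Thus Theorem 1 fails if angles up to $90^\circ+\varepsilon$ are allowed, for any $\varepsilon>0$.

In the equidistant model of Wu and Ding, $\theta$ denotes the ratio of dissimilarity distance to performance distance. The simplex has $\theta=\sqrt{2m/(m-1)}$, the largest value their formula permits. Actual classifiers are acute, so they can only have $\theta\le\sqrt2$. □

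**Example 3 (Fourth differences can be negative).** Take five hard classifiers. The first is wrong on 100 instances. The other four are wrong only on one further instance, common to all four. Then

$$
D_k=1-\frac k5+\frac15\sqrt{100+(k-1)^2}.
$$

The fourth derivative of $\sqrt{100+u^2}$ is $300(4u^2-100)(100+u^2)^{-7/2}$, which is negative on $[0,4]$. Consequently

$$
D_1-4D_2+6D_3-4D_4+D_5<0 .
$$

The differences of the squared-distance curve $A+B/k$ alternate in sign at every order. Those of the distance curve need not. □

### 3.2 Weighted majority voting

Consider a binary single-label dataset with $n$ instances, so that $\|O\|=\sqrt n$. Setting weights to zero, as in Theorem 8 of Wu and Ding, gives

$$
\sqrt n\ge W_1\ge W_2\ge\dots\ge W_m\ge0 . \tag{10}
$$

We show that every interior point of this region occurs.

**Theorem 4.** Let $n\ge m\ge2$, let $\sqrt n>c_1^*>\dots>c_m^*>0$, and let $\varepsilon>0$. There are $m$ classifiers, each giving a probability distribution on every instance, such that:

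1. their score vectors are linearly independent and within $\varepsilon$ of one another;
2. $W_k=c_k^*$ for every $k$;
3. $|W(I)-c^*_{|I|}|<\varepsilon$ for every nonempty subset $I$.

Proof: Let $M$ be the point with all scores equal to $1/2$. Let $V$ be the $n$-dimensional space of vectors whose two coordinates sum to zero on every instance. Then $M\perp V$, and probability scores are the points of $M+V$ that lie in the unit cube. Put $o=O-M\in V$, and note that $\|M\|^2=\|o\|^2=n/2$. Fix orthonormal vectors $h_1,\dots,h_{m-1}$ in $V\cap o^\perp$.

*Step 1: a chain of subspaces.* Let $c$ be any sequence with $\sqrt n>c_1>\dots>c_m>0$. For $-1<\sigma<1$, the point $v_0=M+\sigma o$ has all coordinates in $(0,1)$, and

$$
\operatorname{dist}(O,\mathbb Rv_0)^2=\frac n2\cdot\frac{(1-\sigma)^2}{1+\sigma^2}. \tag{11}
$$

The right side decreases strictly from $n$ to 0. Choose $\sigma$ so that it equals $c_1^2$. The component of $O$ orthogonal to $v_0$ is then $c_1f_1$, for a unit vector $f_1\in\operatorname{span}(M,o)$.

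For $1\le k<m$, choose $\varphi_k\in(0,\pi/2)$ with $\sin\varphi_k=c_{k+1}/c_k$, and define

$$
g_k=\cos\varphi_k\,f_k+\sin\varphi_k\,h_k,\qquad
f_{k+1}=\sin\varphi_k\,f_k-\cos\varphi_k\,h_k .
$$

By induction, $v_0/\|v_0\|,g_1,\dots,g_{k-1},f_k$ form an orthonormal basis of $\operatorname{span}(M,o,h_1,\dots,h_{k-1})$. Also,

$$
c_kf_k=c_k\cos\varphi_k\,g_k+c_{k+1}f_{k+1}.
$$

Thus the component of $O$ orthogonal to $L_k=\operatorname{span}(v_0,g_1,\dots,g_{k-1})$ is $c_kf_k$, and $\operatorname{dist}(O,L_k)=c_k$.

*Step 2: the classifiers.* For $1\le j<m$, put

$$
v_j=g_j-\frac{\langle g_j,M\rangle}{\|M\|^2}\,v_0 .
$$

These vectors lie in $V$, and $v_0,\dots,v_{k-1}$ is a basis of $L_k$. Define

$$
\gamma(t)=\sum_{j=0}^{m-1}t^jv_j,\qquad S^i=\gamma(i\delta)\quad(1\le i\le m).
$$

For small $\delta>0$, these points are probability scores within $\varepsilon$ of one another. They are linearly independent because a Vandermonde matrix is invertible.

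Let $I=\{i_1,\dots,i_k\}$. The divided differences

$$
\gamma[i_1\delta,\dots,i_{j+1}\delta]=v_j+O(\delta),\qquad 0\le j<k,
$$

span the same space as the points $S^i$ with $i\in I$. The distance to a span is continuous at every linearly independent tuple. Hence $W(I)\to c_k$ as $\delta\to0$.

All the $v_j$ depend continuously on $c$. The convergence and the required smallness of $\delta$ are therefore uniform when $c$ ranges over a compact set of admissible sequences.

*Step 3: exact values.* Let $K$ be a closed ball of admissible sequences, with centre $c^*$ and radius $\eta<\varepsilon/2$. Fix $\delta$ small enough for Step 2, and such that

$$
|W(I)-c_{|I|}|<\eta/\sqrt m
$$

for all $c\in K$ and all nonempty $I$. Write $\mathbf W(c)=(W_1,\dots,W_m)$ for the curve of the pool built from $c$. The map

$$
c\longmapsto c^*+c-\mathbf W(c)
$$

is continuous and sends $K$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathbf W(c)=c^*$. For that pool, $|W(I)-c^*_{|I|}|<2\eta<\varepsilon$. □

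The closure of the set of attainable curves is thus the whole region (10). By property 3, the prescribed curve also appears, up to $\varepsilon$, for the best subsets and for every order of adding classifiers.

Neither equal performance nor a restriction to convex weights restores diminishing returns.

**Example 4 (Equal performance).** Let $m\ge3$ and $n=m-1$, with $M,V,o$ as above. Choose a regular simplex $u_1,\dots,u_{m-1}$ in $V\cap o^\perp$, centred at the origin, with $\|u_i\|=\|o\|$. For small $\delta>0$, put

$$
S^m=O-\tfrac12o,\qquad S^i=O-\tfrac12(\cos\delta\;o+\sin\delta\;u_i)\quad(i<m).
$$

All these points are probability scores at distance $\|o\|/2$ from $O$. The line through $S^m$ and the centroid of the other points contains $O$, so $W_m=0$.

Now omit one classifier. If it is $S^m$, the remaining span is generated by their centroid and the vectors $u_i-u_j$. If it is another $S^i$, the span is generated by $S^m$ and the vectors $u_j-\tan(\delta/2)\,o$ with $j\ne i$. In both cases the span tends to $\mathbb RS^m\oplus(V\cap o^\perp)$ as $\delta\to0$.

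By (11), this space and the line $\mathbb RS^m$ are both at distance $\sqrt{n/10}$ from $O$. Hence $W_{m-1}$ and $W_1$ both tend to $\sqrt{n/10}$. The curve is almost flat until the last classifier removes all the error. □

**Example 5 (Convex weights).** Require the weights to be nonnegative and to sum to 1. Take

$$
x_1=e_1,\qquad x_2=e_2,\qquad x_3=x_4=x_5=\tfrac35(e_1+e_2).
$$

A subset of at least three classifiers has optimum distance $1/\sqrt2$, $3/\sqrt{13}$ or $3\sqrt2/5$, according as it contains two, one or none of $x_1,x_2$. The proportions of these cases are $(0.3,0.6,0.1)$ at size 3 and $(0.6,0.4,0)$ at size 4. The average distances at sizes 3, 4 and 5 are approximately $0.796$, $0.757$ and $0.707$. The gain rises from $0.039$ to $0.050$. □

## 4 Discussion

### 4.1 Dataset-level, instance-level and random ensembles

Theorem 1 holds on any fixed dataset, whether used for training or for testing. Applying it to each instance and summing gives the same conclusion for the instance-level sum of distances.

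It also covers randomized ensembles such as bagging and random forests. Suppose that $S^1,\dots,S^m$ are exchangeable random score vectors. The expected distance of the centroid of the first $k$ is then $\mathbb E D_k$. The inequalities of Theorem 1 are linear in the $D_k$, so they survive taking expectations. The same is true of Theorem 3, whose left inequality requires the performances to be equal almost surely.

### 4.2 The size of ensemble

The equidistant model suggests that about 30 classifiers capture most of the available improvement. No such number works for all pools. In (5) with $m=1000$, an ensemble of size 30 captures on average only $29/999$ of $D_1-D_m$.

A stopping rule can nevertheless be justified for majority voting. After the step from $k$ to $k+1$, inequalities (4) and (9) bound what remains:

$$
D_{k+1}-D_m\le
\begin{cases}
(m-k-1)\,G_k & \text{for every pool},\\[2pt]
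\big(k+\sqrt{k(k+1)}\big)\,G_k & \text{for equally good classifiers}.
\end{cases}
$$

For weighted majority voting with $k<m-1$, Theorem 4 and Example 4 rule out such a bound with any finite multiplier. All these statements concern the Euclidean distance; we make no corresponding claim for accuracy.

### 4.3 Answers to the questions

*Question 1: Can a later classifier help more than an earlier one?* Not on average under majority voting (Theorem 1). Every step may, however, help equally (Theorem 2).

*Question 2: What share of the remaining improvement is guaranteed?* The exact worst-case share at size $k$ is $1/(m-k)$.

*Question 3: What if the classifiers are equally good?* The exact worst-case share over all pool sizes is $1-\sqrt{k/(k+1)}$, which is about $1/(2k)$ (Theorem 3).

*Question 4: Does weighted majority voting obey a further law?* No. Once $n\ge m$, every curve in the interior of (10) occurs (Theorem 4).

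## 5 Conclusions

The two monotonicity results of the geometric framework admit very different improvements. For majority voting, the geometry of classification errors forces a convex size curve, with the sharp rates found above. For weighted majority voting, monotonicity is essentially a complete description.

Two questions remain open. We have not determined whether the third-order inequality $D_k-3D_{k+1}+3D_{k+2}-D_{k+3}\ge0$ holds for every pool. It lies between Theorem 1 and the counterexample of Example 3. In addition, Theorem 4 uses soft scores and unrestricted weights, as the framework allows. The attainable curves for hard voting or convex weights are still to be characterized.
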